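# A Short Proof of the Achievable Rates for a Two-Relay Network with Relays-Transmitter Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*—Tebbi, Ahmadian Attari, Mirmohseni and Aref stated two achievable rates for a finite-alphabet memoryless network with two relays whose observations are fed back noiselessly to the sender. We give one short, self-contained proof of both results, with no added hypotheses. The proof adapts the noisy network coding argument. Each relay decodes a random label of the message and compresses by rejection sampling, and the receiver applies a single test. The analysis needs no covering lemma, Markov lemma, termination blocks or Fourier–Motzkin elimination. It passes through a minimum-over-cuts bound, which is a special case of a theorem of Wu.

## I. INTRODUCTION

The decode-and-forward and compress-and-forward strategies, and the study of relaying with feedback, go back to Cover and El Gamal [1]. Gabbai and Bross [2] treated a single relay with feedback to the sender. Such feedback tells the sender what the relay will transmit, so the two inputs can be correlated even when the relay forwards a compressed observation.

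Tebbi et al. [3] extended this approach to two relays. Their first theorem uses compression alone. Their second and main theorem adds partial decoding at the relays. Its proof has four partitions, a four-stage decoder at the receiver, and a multivariate covering step at the sender. It produces fifteen inequalities, from which six auxiliary rates are then eliminated.

The closest later work is that of Wu [4], whose bound for multicast networks with feedback implies both theorems (see Remark 2). Wu's schemes use sliding-window or backward decoding, and the receiver recovers the compression indices. Recovering these indices imposes extra constraints, and a backward decoder also has to be initialized. Hou and Kramer [5] treat both issues for noisy network coding with short messages.

Noisy network coding with one long message, due to Lim, Kim, El Gamal and Chung [6], avoids both issues, but its relays do not decode. Lee and Chung [7] added partial decoding to it for a sender without feedback. Their proof uses a joint covering step over all blocks, initialization blocks, a general coding theorem and Fourier–Motzkin elimination.

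In this paper, we prove the theorems of [3] directly from Chebyshev's inequality, the union bound and elementary properties of entropy. From [6] we take the repeated long message and the union bound over index sequences. As in [4] and [7], each relay forwards a decoded index together with a compression index. Three choices keep the argument short.

1. The index that a relay decodes is a fresh random label of the message. The message is not split, and partial decoding adds just one factor to the receiver's union bound.
2. The relays compress by rejection sampling, a standard tool in channel simulation [8]. One geometric sum then replaces the covering and Markov lemmas. The idea of avoiding the Markov lemma by sampling appears in [9] and [10].
3. Each relay is a finite-state machine, which the sender simulates exactly. The sender therefore has no error event, even when a relay makes a mistake.

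The rates are not new. The contribution is the proof obtained by combining these ideas.

Section II fixes the model and the notation. Section III states the rates, Section IV proves them, and Section V concludes.

## II. PRELIMINARIES AND DEFINITIONS

All alphabets are finite, logarithms are binary, and $[M]=\{1,\dots,M\}$. Bold letters denote sequences of length $n$, and $p$ applied to sequences denotes the product law. For $A\subseteq\{1,2\}$, we write $A^c=\{1,2\}\setminus A$ and $X_A=(X_i)_{i\in A}$.

*Definition 1:* The network is a memoryless channel $p(y_0,y_1,y_2|x_0,x_1,x_2)$. The sender transmits $X_0$, relay $i\in\{1,2\}$ transmits $X_i$ and observes $Y_i$, and the receiver observes $Y_0$. In a code of length $N$ with message set $[M]$:

- each symbol of the sender is a function of the message and the past observations of both relays;
- each symbol of a relay is a function of its own past observations;
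- the receiver estimates the message from its $N$ observations.

The capacity is the supremum of the rates $R$ for which there are codes with $M\ge 2^{NR}$ whose maximal error probability tends to zero as $N\to\infty$. With the usual closure convention, a rate is *achievable* if it is at most the capacity.

Throughout, we fix a probability mass function (p.m.f.) of the form

$$
p(x_1,v_1)\,p(x_2,v_2)\,p(x_0|x_1,v_1,x_2,v_2)\,p(y_0,y_1,y_2|x_0,x_1,x_2)\prod_{i=1}^2p(\hat y_i|x_i,v_i,y_i). \tag{1}
$$

We abbreviate $U_i=(X_i,V_i)$ and $T_i=(X_i,V_i,\hat Y_i)$, and put

$$
\begin{aligned}
R_0&=I(X_0;Y_0,\hat Y_1,\hat Y_2|U_1,U_2), & G_i&=I(V_i;Y_i|X_i),\\
D_i&=I(V_i;Y_0|X_i)+I(\hat Y_i;Y_0|U_i), & Q_i&=I(\hat Y_i;Y_i|U_i).
\end{aligned}
$$

*Definition 2:* Let $\epsilon=n^{-1/3}$. A tuple of sequences is *typical* if each of its subtuples $\mathbf z$ satisfies $|\log p(\mathbf z)+nH(Z)|\le n\epsilon$, where $Z$ is the corresponding collection of variables in (1).

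We use two immediate consequences.

**(T1)** A tuple drawn i.i.d. from (1) is typical with probability tending to one. This is Chebyshev's inequality, since $n\epsilon^2\to\infty$.

**(T2)** If $(\mathbf z,\mathbf z')$ is typical, then
$$2^{-n(H(Z|Z')+2\epsilon)}\le p(\mathbf z|\mathbf z')\le 2^{-n(H(Z|Z')-2\epsilon)}.$$
Hence, for any fixed $\mathbf z'$, at most $2^{n(H(Z|Z')+2\epsilon)}$ values of $\mathbf z$ make the pair typical.

## III. MAIN RESULTS

All three statements concern the network of Definition 1.

*Theorem 1 ([3, Theorem 1]):* For any p.m.f. (1) with constant $V_1$ and $V_2$, the rate $R_0$ is achievable provided that

$$
\begin{aligned}
Q_1&<I(X_1;Y_0,X_2)+D_1,\\
Q_2&<I(X_2;Y_0,X_1)+D_2,\\
Q_1+Q_2&<I(X_1,X_2;Y_0)+D_1+D_2.
\end{aligned}\tag{2}
$$

*Theorem 2 ([3, Theorem 2]):* For any p.m.f. (1), the rate $R_0+R_{21}+R_{22}$ is achievable provided that

$$
\begin{aligned}
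R_{21}&<\min\{G_1,\ I(X_1;Y_0,X_2)+D_1-Q_1\},\\
R_{22}&<\min\{G_2,\ I(X_2;Y_0,X_1)+D_2-Q_2\},\\
R_{21}+R_{22}&<I(X_1,X_2;Y_0)+D_1+D_2-Q_1-Q_2.
\end{aligned}\tag{3}
$$

In each theorem, the supremum over all admissible choices is then achievable as well.

*Remark 1:* These are the statements of [3] with vanishing and redundant terms removed. The rates there include $I(X_1;X_2)$ and $I(U_1;U_2)$, which are zero under (1). Every compression term there has the form $I(\hat Y_i;Y_i,Z|U_i)$ for a collection $Z$ of other variables, possibly expanded by the chain rule. This equals $Q_i$, because $\hat Y_i$ depends on the other variables only through $(U_i,Y_i)$. The second entries of the minima in [3, (4) and (8)] are therefore sums of the single-relay bounds.

Both theorems follow from a bound with no side constraints.

*Theorem 3 (a special case of [4, Theorem 3]):* For any p.m.f. (1), the rate

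$$
R^*=\min_{A\subseteq\{1,2\}}\Big\{E_A-\sum_{i\in A}Q_i+\sum_{i\in A^c}G_i\Big\}\tag{4}
$$

is achievable, where

$$
E_A=H(X_0|U_1,U_2)+\sum_{i\in A}H(T_i)-H(X_0,T_A|T_{A^c},Y_0).\tag{5}
$$

*Remark 2:* Under (1), the chain rule gives

$$
E_A-\sum_{i\in A}Q_i=I(X_0,U_A;\hat Y_{A^c},Y_0|U_{A^c})-I(\hat Y_A;Y_A|X_0,U_1,U_2,\hat Y_{A^c},Y_0).
$$

Thus (4) is Wu's bound for two relays, no common auxiliary variables, and a receiver that neither transmits nor compresses. We use neither this identity nor Wu's theorem below.

*Remark 3:* Since bin rates are nonnegative, inequalities (21), (24) and (29) of [3] also require

$$Q_1-I(\hat Y_1;Y_0|U_1)<I(X_1;Y_0,X_2).$$

This does not follow from (3). For example, take $X_1,X_2$ constant, $V_1,V_2$ uniform on four symbols, and $Y_0=X_0=(V_1,V_2)$. Let $Y_i=(V_i,N_i)$ and $\hat Y_i=N_i$, where $N_1,N_2$ are independent fair noise bits. Then $G_i=D_i=2$ and $Q_i=1$. So (3) holds with $R_{21}=R_{22}=1/2$, while the extra condition reads $1<0$. The proof below does not need this condition and covers Theorem 2 as stated.

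## IV. PROOFS

We first deduce Theorems 1 and 2 from Theorem 3, and then construct the code.

*Proof of Theorems 1 and 2:* Fix $A\subseteq\{1,2\}$. The chain rule, with some conditioning dropped, gives

$$
\begin{aligned}
H(X_0,T_A|T_{A^c},Y_0)\le{}& H(X_A|X_{A^c},Y_0)+\sum_{i\in A}\big[H(V_i|X_i,Y_0)+H(\hat Y_i|U_i,Y_0)\big]\\
&+H(X_0|T_1,T_2,Y_0).
\end{aligned}
$$

Since $X_1$ and $X_2$ are independent,

$$
\sum_{i\in A}H(T_i)=H(X_A)+\sum_{i\in A}\big[H(V_i|X_i)+H(\hat Y_i|U_i)\big].
$$

Substituting both into (5) and then applying (3), we obtain

$$
E_A\ \ge\ R_0+I(X_A;Y_0,X_{A^c})+\sum_{i\in A}D_i\ \ge\ R_0+\sum_{i\in A}(R_{2i}+Q_i).
$$

As $G_i\ge R_{2i}$, every term in the minimum (4) is at least $R_0+R_{21}+R_{22}$. This gives Theorem 2. The same lines, with $R_{21}=R_{22}=0$ and (2) in place of (3), give Theorem 1. ∎

*Proof of Theorem 3:* We may assume $R^*>0$. Fix $0<R<R^*$ and an integer $B$ with

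$$B(R^*-R)>c:=G_1+G_2+Q_1+Q_2.$$

One of $M=2\lceil 2^{(n+1)BR}\rceil$ messages is sent over $B$ blocks of length $n$, where $n\to\infty$. Put

$$
L_i=\lceil 2^{n(G_i-5\epsilon)}\rceil,\qquad \gamma_i=2^{n(Q_i+4\epsilon)},\qquad K_i=\lceil n\gamma_i\rceil .
$$

The *state* of relay $i$ lies in $\mathcal S_i=[L_i]\times[K_i]$, and we write $\mathcal S=\mathcal S_1\times\mathcal S_2$. Note that

$$L_i=2^{nG_i+o(n)},\qquad K_i=2^{nQ_i+o(n)},\qquad |\mathcal S|=2^{nc+o(n)}.$$

***Random coding:*** Each block has its own independent codebook, and we suppress the block index. All draws are independent apart from the conditioning shown.

1. For each relay $i$ and each $s_i\in\mathcal S_i$, draw a *tree*.
   - Its root carries a word $\mathbf x_i\sim p(\mathbf x_i)$.
   - The root has $L_i$ branches, each carrying a word $\mathbf v_i\sim p(\mathbf v_i|\mathbf x_i)$.
   - Each branch has $K_i$ leaves, each carrying a word $\hat{\mathbf y}_i\sim p(\hat{\mathbf y}_i|\mathbf x_i,\mathbf v_i)$ and a number $\theta$ uniform on $[0,1]$.

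   The leaves of a tree are thus indexed by $\mathcal S_i$. In tree $s_i$, let $\mathbf u_i(s_i,w)$ be the two words on the path to branch $w$. Let $\mathbf t_i(s_i,s_i')$ be the three words on the path to leaf $s_i'$.

2. For each message $m$, draw uniform *labels* $w_1(m)\in[L_1]$ and $w_2(m)\in[L_2]$. Then, for each $s=(s_1,s_2)\in\mathcal S$, draw
$$\mathbf x_0(m,s)\sim p\big(\mathbf x_0\,\big|\,\mathbf u_1(s_1,w_1(m)),\,\mathbf u_2(s_2,w_2(m))\big).$$

***Encoding:*** The first block starts in a fixed state. In a block that starts in state $s$, relay $i$ transmits the root word of tree $s_i$. The sender, holding message $m$, transmits $\mathbf x_0(m,s)$.

***Decoding:***

*At the relays:* At the end of the block, relay $i$ searches tree $s_i$. It takes the first branch for which $(\mathbf u_i,\mathbf y_i)$ is typical. On that branch it takes the first leaf that is *accepted*, meaning that

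$$
\theta\,\gamma_i\,p(\hat{\mathbf y}_i|\mathbf u_i)\le p(\hat{\mathbf y}_i|\mathbf u_i,\mathbf y_i).
$$

A search that finds nothing returns index 1. The index in $\mathcal S_i$ of the chosen leaf is the relay's next state.

*At the sender:* The sender receives $\mathbf y_1$ and $\mathbf y_2$ by feedback and repeats both computations. It therefore always knows the state.

*At the receiver:* Say that a message $m$ *fits* a pair $(s,s')\in\mathcal S^2$ in a given block if

- **(a)** leaf $s_i'$ lies on branch $w_i(m)$ for $i=1,2$, and
- **(b)** $\big(\mathbf x_0(m,s),\mathbf t_1(s_1,s_1'),\mathbf t_2(s_2,s_2'),\mathbf y_0\big)$ is typical.

Say that $m$ *survives* if there are states $s^{(0)},\dots,s^{(B)}$ such that $m$ fits $(s^{(b-1)},s^{(b)})$ in block $b$ for every $b\in[B]$. The receiver outputs the unique survivor, or message 1 if there is no unique survivor.

***Error analysis:*** Let $m$ be the message sent. Probabilities include the choice of the codebooks.

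*The sent message survives.* Fix a block and condition on the earlier blocks. This fixes the current state $s$ without affecting the law of the current codebook. Put $\mathbf u_i=\mathbf u_i(s_i,w_i(m))$. The tuple

$$\mathbf z=(\mathbf u_1,\mathbf u_2,\mathbf x_0(m,s),\mathbf y_0,\mathbf y_1,\mathbf y_2)$$

is i.i.d. according to its marginal in (1). Given $\mathbf z$, the leaves on the two branches $w_1(m)$ and $w_2(m)$ are independent and have their original conditional laws.

Let $\hat{\mathbf y}_i$ be the word that the leaf search returns when applied to branch $w_i(m)$. Given $\mathbf z$, any one leaf of this branch carries the word $\mathbf a$ and is accepted with probability

$$
\min\big\{p(\mathbf a|\mathbf u_i),\ p(\mathbf a|\mathbf u_i,\mathbf y_i)/\gamma_i\big\}.
$$

Summing over $\mathbf a$ shows that each leaf is accepted with probability at most $1/\gamma_i$. If $(\mathbf u_i,\mathbf y_i,\mathbf a)$ is typical, then by (T2) the minimum equals its second entry. For such $\mathbf a$, summing over the position of the first accepted leaf gives

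$$
\Pr\{\hat{\mathbf y}_i=\mathbf a\mid\mathbf z\}\ \ge\ \sum_{k=1}^{K_i}\Big(1-\frac1{\gamma_i}\Big)^{k-1}\frac{p(\mathbf a|\mathbf u_i,\mathbf y_i)}{\gamma_i}\ \ge\ (1-e^{-n})\,p(\mathbf a|\mathbf u_i,\mathbf y_i).\tag{6}
$$

The two searches are independent given $\mathbf z$. By (6) and the factorization (1), every typical value of $(\mathbf z,\hat{\mathbf y}_1,\hat{\mathbf y}_2)$ has at least $(1-e^{-n})^2$ times its i.i.d. probability. By (T1), this tuple is typical with probability $1-o(1)$.

Given $(\mathbf x_i,\mathbf y_i)$, the word on any other branch of tree $s_i$ has law $p(\mathbf v_i|\mathbf x_i)$. By (T2), the probability that some such word is typical with $(\mathbf x_i,\mathbf y_i)$ is at most

$$
(L_i-1)\,2^{n(H(V_i|X_i,Y_i)+2\epsilon)}\,2^{-n(H(V_i|X_i)-2\epsilon)}\le 2^{-n\epsilon}\to0 .
$$

So, with probability $1-o(1)$ uniformly in $s$, each relay chooses branch $w_i(m)$, and $m$ fits the actual pair of consecutive states. Since $B$ is fixed, $m$ survives with probability $1-o(1)$.

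*No other message survives.* Fix $\tilde m\ne m$. Condition on everything that the transmission used. In each block, this consists of the actual state $s$, the two entire trees $s_1$ and $s_2$, the labels of $m$, the word $\mathbf x_0(m,s)$ and the channel outputs. The other trees, and the labels and words of $\tilde m$, were never consulted, so they may be drawn after the transmission. Conditionally, they are still generated by steps 1 and 2, independently from block to block.

Let $P_b(\tilde s,\tilde s')$ be the conditional probability that $\tilde m$ fits $(\tilde s,\tilde s')$ in block $b$. Let $s$ be the actual state at the start of that block, and put

$$A=\{i:\tilde s_i\ne s_i\},\qquad \mathbf t_i=\mathbf t_i(\tilde s_i,\tilde s_i').$$

Condition (a) holds with probability $1/(L_1L_2)$. The words $\mathbf t_{A^c}$ and $\mathbf y_0$ are fixed by the conditioning. Given (a), the pair $(\mathbf x_0(\tilde m,\tilde s),\mathbf t_A)$ has law

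$$p(\mathbf x_0|\mathbf u_1,\mathbf u_2)\prod_{i\in A}p(\mathbf t_i),$$

where $\mathbf u_i$ now denotes the first two words of $\mathbf t_i$. By (T2), at most $2^{n(H(X_0,T_A|T_{A^c},Y_0)+2\epsilon)}$ values of this pair satisfy (b). Each of them has probability at most $2^{-n(H(X_0|U_1,U_2)+\sum_{i\in A}H(T_i)-6\epsilon)}$. Hence

$$
P_b(\tilde s,\tilde s')\le \frac{2^{-n(E_A-8\epsilon)}}{L_1L_2}.
$$

At most $\prod_{i\in A}L_iK_i$ states $\tilde s$ give the same set $A$. So, for every $b$ and every $\tilde s'$,

$$
\sum_{\tilde s}P_b(\tilde s,\tilde s')\ \le\ \Lambda:=\sum_{A\subseteq\{1,2\}}2^{-n(E_A-8\epsilon)}\,\frac{\prod_{i\in A}K_i}{\prod_{i\in A^c}L_i}\ =\ 2^{-nR^*+o(n)}.\tag{7}
$$

Now take the union bound over state sequences, summing over $\tilde s^{(0)}$ first, then over $\tilde s^{(1)}$, and so on. The conditional probability that $\tilde m$ survives is at most

$$
\sum_{\tilde s^{(0)},\dots,\tilde s^{(B)}}\ \prod_{b=1}^BP_b\big(\tilde s^{(b-1)},\tilde s^{(b)}\big)\le|\mathcal S|\,\Lambda^B .
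$$

This bound does not depend on the conditioning. By the choice of $B$, the probability that any wrong message survives is therefore at most

$$
M\,|\mathcal S|\,\Lambda^B=2^{n(BR+c-BR^*)+o(n)}\to0 .
$$

*A deterministic code.* Fix codebooks, including the numbers $\theta$, for which the average error probability tends to zero. Discard the worse half of the messages. At least $2^{(n+1)BR}$ messages remain, and their maximal error probability tends to zero. Padding with idle symbols gives codes of rate at least $R$ for every length $N$ with $nB\le N<(n+1)B$. Since $R<R^*$ was arbitrary, $R^*$ is achievable. ∎

## V. CONCLUSION

Both rates of [3] follow from one code and two main estimates. The geometric sum (6) shows that the two separately compressed observations are jointly typical with all the other words. The four-term sum (7) bounds the chance that a wrong message passes a block, and its exponent is the rate $R^*$. Feedback is used only to let the sender follow the states of the relays.
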